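# Joint diagonalization on the Stiefel manifold from logarithmically many random mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled Riemannian trust-region algorithms draw a new sample at every iteration, and they still evaluate the whole finite sum to accept a step. For the joint diagonalization cost of independent component analysis, we ask how many matrices suffice if they are chosen once and must be accurate on the entire Stiefel manifold $\mathrm{St}(r,d)$. A weighted sub-sample can need $r-1$ matrices. We prove that $\mathcal O(\varepsilon^{-2}\log 2r)$ random signed sums of the data preserve the residual at every point within a factor $1\pm\varepsilon$. The data are arbitrary symmetric matrices, and the bound depends on neither their number nor their size. Earlier guarantees of this kind are linear in $r$. The new order is optimal for $\varepsilon>r^{-0.4999}$, and the same mixtures approximate the Riemannian gradient and Hessian uniformly. Without the orthogonality constraint, no logarithmic bound is possible.

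## 1 Introduction

The subject of this paper is the joint diagonalization problem

$$\min_{U\in\mathrm{St}(r,d)}\ f(U)\triangleq-\frac1n\sum_{i=1}^n\|\mathrm{diag}(U^\top C_iU)\|_F^2, \tag{1}$$

where $C=(C_1,\dots,C_n)$ is a family of real symmetric $d\times d$ matrices and $\mathrm{St}(r,d)$ is the *Stiefel manifold* of matrices $U=[u_1,\dots,u_r]$ with orthonormal columns. Problem (1) is a standard step in independent component analysis (ICA) [2, 3]. It is equivalent to minimizing the *residual*

$$\Phi_C(U)\triangleq\sum_{i=1}^n\ \min_{\Lambda_i\text{ diagonal}}\|C_i-U\Lambda_iU^\top\|_F^2=\sum_{i=1}^n\|C_i\|_F^2+nf(U). \tag{2}$$

For $r=d$, this is the usual sum of squared off-diagonal entries.

Kasai and Mishra [1] solve (1), with $n$ up to $6\times10^4$, by a *sub-sampled Riemannian trust-region* (RTR) algorithm, which builds on Euclidean work such as [4]. They fix the *size* of the sample, but not the sample itself. Their guarantee concerns one point at a time, and the ratio test evaluates all $n$ terms at every iteration. This suggests the following question.

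> Can the $n$ matrices be replaced, once and for all, by a few matrices whose residual is accurate on the whole manifold? How few?

Classical compression uses *eigenmatrices*, that is, scaled eigenvectors of the operator $M\mapsto\sum_i\langle C_i,M\rangle C_i$. At most $d(d+1)/2$ of them reproduce (2) exactly, and the JADE algorithm keeps only the leading ones [2]. Moreover, (2) is the cost of projecting the data onto the $r$-dimensional space $\mathrm{span}\{u_ju_j^\top\}$, so *projection-cost preserving sketches* apply [5, 6]. They achieve relative error $\varepsilon$ with $\mathcal O(r/\varepsilon)$ eigenmatrices, up to an additive constant, or with $\mathcal O(r/\varepsilon^2)$ random linear combinations. These are the best uniform guarantees for (2) that we know of.

Fewer random combinations have been used with other aims. Kuleshov, Chaganty and Liang [7] jointly diagonalize polylogarithmically many random projections of a nearly decomposable tensor, and they bound the error in its factors to first order in the noise. He and Kressner [8] diagonalize a single combination of a nearly commuting family, and their bound loses a factor polynomial in $n$ and $d$. Neither result preserves the cost function.

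The closest analogue of our result concerns $k$-means clustering. There, the target dimension of a random projection was reduced from linear to logarithmic in $k$, first with distortion $9+\varepsilon$ [6] and then with distortion $1+\varepsilon$ [9] (see also [10]). Those arguments work with a finite set of points. A family of noncommuting matrices has no joint spectrum to play that role.

We show that $\mathcal O(\varepsilon^{-2}\log 2r)$ random signed sums, which we call *mixtures*, suffice for every family $C$. No commutativity, eigenvalue gap or noise model is assumed. For diagonal matrices the statement contains the Johnson–Lindenstrauss lemma [11], from which its optimality follows.

The proof borrows three ideas:

- splitting the data at an optimal solution, as in [6];
- a factorization developed by Cadilhac and Ricard for noncommutative Khintchine inequalities [12, 13];
- Buchholz's method of bounding matrix moments one pairing at a time [14].

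The new step reduces the supremum of the relative error over the manifold to $\mathcal O(r^2)$ quantities, each controlled by a scalar chi-square moment.

Section 2 fixes the notation and the accuracy condition. Section 3 derives its consequences for RTR. Section 4 contains the main result, Theorem 4.1, and the matching lower bound. Section 5 compares mixing with sub-sampling and shows that orthogonality is essential. Complete proofs of the theorems are in the supplementary material.

## 2 Preliminaries and assumptions

We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. The Stiefel manifold carries the metric inherited from $\mathbb R^{d\times r}$. As in [1], a point $U$ is *$(\epsilon_g,\epsilon_H)$-optimal* for $f$ if $\|\mathrm{grad}f(U)\|_F\le\epsilon_g$ and $\mathrm{Hess}f(U)\succeq-\epsilon_H\mathrm{Id}$.

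### 2.1 Systems of projectors

The proof does not use the fact that the projectors $u_ju_j^\top$ have rank one, so we allow any rank.

**Definition 2.1** ($r$-system). *An $r$-system is a tuple $\Pi=(\Pi_1,\dots,\Pi_s)$, $1\le s\le r$, of nonzero orthogonal projectors on $\mathbb R^d$ with $\Pi_j\Pi_{j'}=0$ for $j\ne j'$. We set*

$$\mathcal R_\Pi M\triangleq M-\sum_{j=1}^s\frac{\mathrm{tr}(\Pi_jM)}{\mathrm{tr}\,\Pi_j}\,\Pi_j,\qquad \Phi_C(\Pi)\triangleq\sum_{i=1}^n\|\mathcal R_\Pi C_i\|_F^2 .$$

The map $\mathcal R_\Pi$ is the orthogonal projection onto the complement of $\mathrm{span}\{\Pi_j\}$ in the space of symmetric matrices. The choice $\Pi_j=u_ju_j^\top$ gives (2). Section A describes other problems of this form.

### 2.2 Essential assumption

Let $X=(X_1,\dots,X_m)$ be a second family of symmetric $d\times d$ matrices, and let $0<\varepsilon<1$.

**Assumption 1** (Uniform relative accuracy). *For every $U\in\mathrm{St}(r,d)$,*

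$$(1-\varepsilon)\,\Phi_C(U)\le\Phi_X(U)\le(1+\varepsilon)\,\Phi_C(U).$$

The error is measured against the residual itself. The condition therefore remains informative for nearly commuting data, where the optimal residual is far below $\sum_i\|C_i\|_F^2$.

## 3 Riemannian trust-regions with a fixed surrogate

Algorithm 1 reads the data once and then minimizes

$$\tilde f(U)\triangleq-\frac1n\sum_{l=1}^m\|\mathrm{diag}(U^\top X_lU)\|_F^2 .$$

---

**Algorithm 1** RTR on random mixtures

**Require:** $C_1,\dots,C_n$, integers $r,m$, and tolerances $\epsilon_g,\epsilon_H$.

1. Set $X_1=\dots=X_m=0$.
2. For each $i\in[n]$ and $l\in[m]$, draw $G_{li}$ independently and uniformly from $\{\pm m^{-1/2}\}$, and add $G_{li}C_i$ to $X_l$.
3. Run second-order RTR [15] on $\tilde f$, using $\tilde f$ in the ratio test as well.
4. Output an $(\epsilon_g,\epsilon_H)$-optimal point of $\tilde f$.

---

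Step 2 takes $\mathcal O(mnd^2)$ operations, while one direct evaluation of $f$ takes $\mathcal O(rnd^2)$. No later operation touches the $n$ original matrices. Assumption 1 concerns only function values, but it also controls derivatives.

**Theorem 3.1** (Transfer to the original problem). *Suppose that Assumption 1 holds, and let $K\triangleq\frac1n\sum_i\|C_i\|_F^2$.*

*(i) If $\Phi_X(U)\le\alpha\min\Phi_X$ for some $\alpha\ge1$, then $\Phi_C(U)\le\alpha\frac{1+\varepsilon}{1-\varepsilon}\min\Phi_C$. Both minima are over $\mathrm{St}(r,d)$.*

*(ii) For every $U\in\mathrm{St}(r,d)$,*

$$\|\mathrm{grad}\tilde f(U)-\mathrm{grad}f(U)\|_F\le\varepsilon\min\Big\{4K,\ 6\sqrt{K\Phi_C(U)/n}\Big\},$$

$$\|\mathrm{Hess}\tilde f(U)-\mathrm{Hess}f(U)\|\le20\,\varepsilon K .$$

*In particular, the output of Algorithm 1 is $(\epsilon_g+4\varepsilon K,\ \epsilon_H+20\varepsilon K)$-optimal for $f$.*

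With a second-order retraction, part (ii) gives the two error bounds of [1, Assumption 4] with $\delta_g=4\varepsilon K$ and $\delta_H=20\varepsilon K$. They hold at all points and along all steps, including those computed from $X$. The scale $K$ involves Frobenius norms, so it can exceed the constants in the pointwise bounds of [1]. Part (i) applies to any solver, and we do not claim that RTR finds a global minimizer.

## 4 Random mixtures for the finite-sum problem

For $G\in\mathbb R^{m\times n}$, define the mixtures $X_l\triangleq\sum_iG_{li}C_i$. We call $G$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$ variables, and a *sign matrix* if it is drawn as in Algorithm 1. Let

$$\mathrm{err}(G)\triangleq\sup_\Pi\frac{|\Phi_X(\Pi)-\Phi_C(\Pi)|}{\Phi_C(\Pi)},$$

where the supremum is over all $r$-systems. If $\Phi_C(\Pi)=0$, then $\Phi_X(\Pi)=0$ by linearity, and the ratio is read as zero.

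**Theorem 4.1** (Bound on the number of mixtures). *Let $C$ be any finite family of real symmetric $d\times d$ matrices. If $G$ is Gaussian, then for every integer $q\ge2$,*

$$\mathbb E\,\mathrm{err}(G)^{2q}\ \le\ 15^{2q}\,\frac{(r+1)(r+4)}2\ \mathbb E\Big(\frac{\chi_m^2}m-1\Big)^{2q}. \tag{3}$$

*If $G$ is a sign matrix, (3) holds with $15\pi/2$ in place of $15$. In both cases, if $0<\varepsilon,\delta<1$ and*

$$m\ \ge\ \frac{4500}{\varepsilon^2}\Big\lceil\log\frac{(r+1)(r+4)}\delta\Big\rceil, \tag{4}$$

*then $\mathrm{err}(G)\le\varepsilon$ with probability at least $1-\delta$. On this event, Assumption 1 holds.*

Up to the factor $15$ in the error, (3) is what a union bound would give for $(r+1)(r+4)/2$ fixed vectors. A net of the manifold would instead have a number of points exponential in $dr$.

The constant in (4) has not been optimized, and the gain is asymptotic. At the size $d=43$ used in [1], the exact eigenmatrix reduction is smaller than (4). The order, however, cannot be improved, even by a nonlinear construction that inspects the data.

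**Theorem 4.2** (Optimality). *There is an absolute constant $c>0$ with the following property. For all $2\le r\le d$ and $r^{-0.4999}<\varepsilon<1$, there is a family $C$ such that every family $X$ satisfying Assumption 1 has at least $c\,\varepsilon^{-2}\log r$ members.*

## 5 Analytical comparisons

This section compares methods on explicit instances. We report no numerical experiments.

### 5.1 Sub-sampling and eigenmatrices

**Proposition 5.1** (Sub-sampling needs linear size). *Let $2\le r\le d$ and $C_i=e_ie_i^\top$ for $i\in[r]$, so that $\min\Phi_C=0$ and $\Phi_C\le r$. Let $X$ consist of arbitrarily rescaled copies of all but $k\ge2$ of these matrices. Then some $U\in\mathrm{St}(r,d)$ satisfies*

$$\Phi_X(U)=0\qquad\text{and}\qquad\Phi_C(U)\ge\frac{k(k-1)}{k+2}.$$

*Proof.* In $[e_1,\dots,e_r]$, rotate the $k$ omitted columns by a Haar-distributed matrix $Q\in\mathrm O(k)$. Then $\Phi_X(U)=0$ and $\Phi_C(U)=k-\sum_{i,j}Q_{ij}^4$. Since $\mathbb EQ_{ij}^4=3/(k(k+2))$, the mean of $\Phi_C(U)$ is the stated bound. $\square$

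For any $\varepsilon<1$, a sub-sample satisfying Assumption 1 thus needs $r-1$ matrices. The same holds for truncation to the leading eigenmatrices. Indeed, after the $C_i$ are multiplied by distinct positive numbers, they are their own eigenmatrices. At fixed accuracy, mixing is exponentially smaller than both methods.

### 5.2 Non-orthogonal joint diagonalization

For arbitrary vectors $a_1,\dots,a_r\in\mathbb R^d$, let $\Psi_C(a)$ be the sum of the squared distances from the $C_i$ to $\mathrm{span}\{a_ja_j^\top\}$. This is (2) without the constraint.

**Proposition 5.2** (Orthogonality is essential). *Let $2\le r\le d$ and $b=\lceil\sqrt{2r}\,\rceil$. There is a family $C$ with $\Psi_C>0$ everywhere such that $\Psi_X$ has a zero whenever $X$ consists of at most $r/b$ linear combinations of the $C_i$.*

*Proof.* Note that $b\le r\le d$. Let $C$ be a basis of the symmetric matrices supported on the leading $b\times b$ block. This space has dimension $b(b+1)/2>r$, so $\Psi_C>0$. Each $X_l$ has rank at most $b$. The spectral decompositions of all the $X_l$ therefore use at most $r$ rank-one matrices, and these give a zero of $\Psi_X$. $\square$

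### 5.3 Preserving only the optimal value

For Gaussian mixing, the logarithm is needed even to preserve the minimum, as it is for $k$-means [9]. Take $d=n=r+1$ and $C_i=e_ie_i^\top$. Then $\Phi_C(U)=d-\sum_{i,j}U_{ij}^4$ has minimum $1$.

The coordinate frame that omits $e_i$ has $\Phi_X=\|Ge_i\|^2$. These $r+1$ values are independent, and each is at most $t$ with probability at least $\Pr(\chi_1^2\le t)^m$. If $m=o(\log r)$, then $\min\Phi_X\to0$ in probability.

## 6 Conclusion

For joint diagonalization, the samples of a stochastic trust-region algorithm and its full function evaluations can be replaced by one family of $\mathcal O(\varepsilon^{-2}\log 2r)$ random mixtures. This family preserves the residual on the whole Stiefel manifold and approximates its first two derivatives uniformly. Its size has the optimal order in the range of Theorem 4.2, whereas sub-sampling needs a size linear in $r$.

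---

# Supplementary material

## A Further problems covered by Theorem 4.1

**Unitary joint diagonalization.** The map $A+\mathrm iB\mapsto\begin{pmatrix}A&-B\\B&A\end{pmatrix}$ sends Hermitian matrices to real symmetric ones and doubles squared Frobenius norms. For a complex orthonormal frame, it sends the matrices $u_ju_j^*$ to an $r$-system. Hence (4) also suffices for Hermitian data on the complex Stiefel manifold.

**Joint SVD and tensor diagonalization.** For rectangular matrices $T_i$ and orthonormal frames $(u_j)$ and $(v_j)$, consider

$$\sum_i\Big(\|T_i\|_F^2-\sum_{j=1}^r(u_j^\top T_iv_j)^2\Big).$$

This is half the residual of the matrices $\begin{pmatrix}0&T_i\\T_i^\top&0\end{pmatrix}$ at the $2r$ orthonormal vectors $(u_j,\pm v_j)/\sqrt2$. Hence (4) applies with $2r$ in place of $r$. Flattening tensors and taking $v_j=u_j\otimes\dots\otimes u_j$ covers simultaneous orthogonal diagonalization of tensors, with $m$ independent of their order.

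**Clustering.** Let $C_i$ be the diagonal matrix of the $i$-th coordinates of $d$ points in $\mathbb R^n$. If the $\Pi_j$ are the coordinate projectors of a partition, then $\Phi_C(\Pi)$ is its $k$-means cost with $k=r$. The $k$-means setting of [6, 9, 10] is thus the case in which all data and all projectors are diagonal.

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

We use Bernstein's inequality [16, Chap. 11]: an entire function $\psi$ of exponential type at most $\beta$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|\psi'|\le\beta\sup_{\mathbb R}|\psi|$.

*Proof.* Part (i) follows by applying Assumption 1 at $U$ and at a minimizer of $\Phi_C$.

For (ii), put $\phi=\Phi_C/n$ and $h=(\Phi_X-\Phi_C)/n$. Then $h$ differs from $\tilde f-f$ by a constant, and $|h|\le\varepsilon\phi\le\varepsilon K$ on the manifold.

Let $\xi$ be a tangent vector at $U$ with $\|\xi\|_F=1$. Write $\xi=UA+B$, where $A$ is skew-symmetric and $U^\top B=0$. The skew-symmetric matrix $\Omega=UAU^\top+BU^\top-UB^\top$ satisfies $\Omega U=\xi$ and $\|\Omega\|_F^2=\|A\|_F^2+2\|B\|_F^2\le2$. Its nonzero singular values come in pairs, so $\|\Omega\|\le1$.

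The curve $c(t)=e^{t\Omega}U$ lies on the manifold, with $c'(0)=\xi$ and $\|c''(0)\|_F\le1$. Since $h$ and $\phi$ are quartic polynomials in $U$, both $h\circ c$ and $\phi\circ c$ have exponential type at most $4$. Therefore

$$|(h\circ c)'|\le4\varepsilon K,\qquad|(h\circ c)''|\le16\varepsilon K .$$

The first bound gives $\|\mathrm{grad}\,h(U)\|_F\le4\varepsilon K$. The Hessian bound then follows from the symmetry of the Hessian and the identity

$$\langle\mathrm{Hess}\,h(U)[\xi],\xi\rangle=(h\circ c)''(0)-\langle\mathrm{grad}\,h(U),c''(0)\rangle .$$

Finally, the functions $\psi_\pm=(\varepsilon\phi\pm h)\circ c$ take values in $[0,2\varepsilon K]$. Applying Bernstein's inequality twice to $\psi_\pm-\varepsilon K$ gives $|\psi_\pm''|\le16\varepsilon K$. Taylor's formula and $\psi_\pm\ge0$ then give $\psi_\pm'(0)^2\le32\varepsilon K\psi_\pm(0)$. Hence

$$(h\circ c)'(0)^2\le\tfrac12\big(\psi_+'(0)^2+\psi_-'(0)^2\big)\le32\,\varepsilon^2K\phi(U),$$

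which proves the remaining gradient bound. $\square$

### B.2 Proof of Theorem 4.1

We need two lemmas. The first is a finite-dimensional form of the algebraic decomposition in [12] and [13, Prop. 3.7]. We give a direct proof with the constant that we use.

**Lemma B.1** (Factorization). *Let $E_1,\dots,E_n$ be symmetric $d\times d$ matrices and $\tau=\sum_i\|E_i\|_F^2$. There are symmetric matrices $S,Y_1,\dots,Y_n$ such that*

$$E_i=\sqrt{\tau/2}\,(SY_i+Y_iS),\qquad\|S\|_F=1,\qquad\sum_iY_i^2\preceq I .$$

*Proof.* If $\tau=0$, take $Y_i=0$ and any symmetric $S$ with $\|S\|_F=1$. Assume $\tau>0$.

For $S\succ0$, the map $\mathcal L_SY=SY+YS$ is self-adjoint and positive definite on symmetric matrices. For $\eta>0$, the function

$$S\mapsto\frac12\sum_i\langle E_i,\mathcal L_S^{-1}E_i\rangle+\mathrm{tr}\,S+\eta\,\mathrm{tr}\,S^{-1}$$

has compact sublevel sets in the open cone $S\succ0$. Let $S$ be a minimizer and put $Y_i=\mathcal L_S^{-1}E_i$. The derivative in a symmetric direction $H$ is $\langle H,\ I-\sum_iY_i^2-\eta S^{-2}\rangle$. Thus

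$$\sum_iY_i^2=I-\eta S^{-2}\preceq I .$$

Since $\mathrm{tr}(SY_iSY_i)=\|S^{1/2}Y_iS^{1/2}\|_F^2\ge0$, we have

$$\tau=\sum_i\|SY_i+Y_iS\|_F^2\ge2\,\mathrm{tr}\Big(S^2\sum_iY_i^2\Big)=2\|S\|_F^2-2\eta d .$$

So $S$ and the $Y_i$ stay bounded as $\eta\to0$. A subsequential limit satisfies $E_i=SY_i+Y_iS$, $\sum_iY_i^2\preceq I$ and $0<\|S\|_F^2\le\tau/2$. Replace $S$ by $S/\|S\|_F$, and multiply each $Y_i$ by $\|S\|_F\sqrt{2/\tau}\le1$. $\square$

From now on, fix an integer $q\ge2$ and write

$$\Delta\triangleq G^\top G-I_n,\qquad\kappa\triangleq\mathbb E(\chi_m^2/m-1)^{2q}.$$

For Gaussian $G$ and a fixed unit vector $v$, we have $\mathbb E(v^\top\Delta v)^{2q}=\kappa$. The second lemma extends this bound to matrix coefficients by the pairing method of [14]. No dimension factor appears, because the norm is taken after the expectation.

**Lemma B.2** (Moment comparison). *Let $G$ be Gaussian. Let $A_i$ and $B_i$, $i\in[n]$, be fixed symmetric matrices of a common size with $\sum_iA_i^2\preceq I$ and $\sum_iB_i^2\preceq I$. Then $N=\sum_{i,i'}\Delta_{ii'}A_iB_{i'}$ satisfies $\|\mathbb E(N^\top N)^q\|\le\kappa$.*

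*Proof.* Let $\pi_0$ be the pairing $\{1,2\},\dots,\{4q-1,4q\}$ of $[4q]$. For a multi-index $\mathbf i$ and a pairing $\pi$, write $\mathbf i\sim\pi$ if $\mathbf i$ is constant on each pair of $\pi$.

We have $\Delta_{ii'}=\sum_l(G_{li}G_{li'}-\mathbb EG_{li}G_{li'})$. In Wick's formula, the centering removes, by inclusion–exclusion, exactly the pairings that share a pair with $\pi_0$. Hence

$$\mathbb E\prod_{t=1}^{2q}\Delta_{i_{2t-1}i_{2t}}=\sum_{\pi:\ \pi\cap\pi_0=\emptyset}w_\pi\,\mathbf 1[\mathbf i\sim\pi],$$

where

$$w_\pi=m^{-2q}\,\#\{\mathbf l\in[m]^{4q}:\mathbf l\sim\pi,\ \mathbf l\sim\pi_0\}\ \ge0 .$$

Taking $\mathbf i$ constant shows that $\sum_\pi w_\pi=\kappa$. Expanding the matrix power gives

$$\mathbb E(N^\top N)^q=\sum_\pi w_\pi W_\pi,\qquad W_\pi=\sum_{\mathbf i\sim\pi}F^{(1)}_{i_1}\cdots F^{(4q)}_{i_{4q}},$$

where each family $F^{(t)}$ is $A$ or $B$. It remains to prove that $\|W_\pi\|\le1$.

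Attach to each pair $\{t<t'\}$ of $\pi$ a tensor factor $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$. Define

$$T_t=\sum_{i=1}^nF_i^{(t)}\otimes e_0e_i^\top,\qquad T_{t'}=\sum_{i=1}^nF_i^{(t')}\otimes e_ie_0^\top,$$

acting as the identity on the factors of the other pairs. The hypotheses give $T_tT_t^\top\preceq I$ and $T_{t'}^\top T_{t'}\preceq I$, so all these operators are contractions. Since $e_0e_i^\top e_{i'}e_0^\top=\mathbf 1[i=i']\,e_0e_0^\top$, we obtain

$$T_1T_2\cdots T_{4q}=W_\pi\otimes(e_0e_0^\top)^{\otimes2q}.$$

Therefore $\|W_\pi\|\le1$. $\square$

We also use the following inequality for matrices $N$ and $M$ of compatible sizes:

$$\|NM\|_F^2\le\big(\|M\|_F^2\big)^{1-1/q}\ \big(\mathrm{tr}\,M^\top(N^\top N)^qM\big)^{1/q}. \tag{5}$$

This is Hölder's inequality for the eigenvalues of $N^\top N$, where the eigenvector $v$ has weight $\|M^\top v\|^2$.

*Proof of Theorem 4.1.* We take $G$ Gaussian until the last step.

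**Step 1: splitting the data.** The $r$-systems with prescribed ranks form a compact set on which $\Phi_C$ is continuous, and there are finitely many choices of ranks. So some $r$-system $V$ minimizes $\Phi_C$. Put

$$\tau=\Phi_C(V),\qquad E_i=\mathcal R_VC_i,\qquad D_i=C_i-E_i .$$

Pad $V$ with zero matrices to length $r$, and set $V_0=I-\sum_{p=1}^rV_p$. Then $D_i=\sum_{p=0}^r\lambda_p(i)V_p$ for some vectors $\lambda_p\in\mathbb R^n$ with $\lambda_0=0$.

Let $b_{pp'}$ be the unit vector in the direction $\lambda_{p'}-\lambda_p$, or zero if this difference vanishes. Define

$$L_p=\sum_{p'=0}^r\|\lambda_{p'}-\lambda_p\|\,V_{p'},\qquad A_{p,i}=\sum_{p'=0}^rb_{pp'}(i)\,V_{p'} .$$

These symmetric matrices satisfy

$$D_i-\lambda_p(i)I=L_pA_{p,i},\qquad\sum_iA_{p,i}^2\preceq I. \tag{6}$$

Let $S$ and $Y_i$ be given by Lemma B.1 for the $E_i$. Write the Gram matrix $(\langle E_i,E_{i'}\rangle)_{i,i'}$ as $\tau\sum_k\theta_kv_kv_k^\top$, with unit vectors $v_k$ and probability weights $\theta_k$. None of these objects depends on $G$.

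**Step 2: one random variable.** Set

$$N_p=\sum_{i,i'}\Delta_{ii'}A_{p,i}Y_{i'},\qquad N_*=\sum_{i,i'}\Delta_{ii'}\,Y_i\otimes Y_{i'},\qquad S_*=S\otimes S,$$

and define $Z\ge0$ by

$$\begin{aligned}Z^{2q}={}&\sum_{0\le p<p'\le r}(b_{pp'}^\top\Delta b_{pp'})^{2q}+\sum_{p=0}^r\mathrm{tr}\,S(N_p^\top N_p)^qS\\&+\sum_k\theta_k(v_k^\top\Delta v_k)^{2q}+r\,\mathrm{tr}\,S_*(N_*^\top N_*)^qS_* .\end{aligned} \tag{7}$$

Every summand is nonnegative. Lemma B.2 applies to each $N_p$. It also applies to $N_*$, with the families $Y_i\otimes I$ and $I\otimes Y_i$. Since $\|S\|_F=\|S_*\|_F=1$, we get

$$\mathbb EZ^{2q}\le\Big(\frac{r(r+1)}2+(r+1)+1+r\Big)\kappa=\frac{(r+1)(r+4)}2\,\kappa. \tag{8}$$

We now prove the deterministic inequality $\mathrm{err}(G)\le15Z$.

**Step 3: expansion at an arbitrary system.** Fix an $r$-system $\Pi=(\Pi_1,\dots,\Pi_s)$. Write $\mathcal R=\mathcal R_\Pi$ and $\Pi_0=I-\sum_{j=1}^s\Pi_j$. For families $F$ and $F'$, let

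$$\Sigma_{FF'}=\sum_{i,i'}\Delta_{ii'}\langle\mathcal RF_i,\mathcal RF'_{i'}\rangle .$$

By linearity of $\mathcal R$ and symmetry of $\Delta$,

$$\Phi_X(\Pi)-\Phi_C(\Pi)=\Sigma_{DD}+2\Sigma_{DE}+\Sigma_{EE}. \tag{9}$$

The map $\mathcal R$ is a contraction, so $\Phi_D(\Pi)^{1/2}\le\Phi_C(\Pi)^{1/2}+\tau^{1/2}$. By the choice of $V$,

$$\tau\le\Phi_C(\Pi),\qquad\Phi_D(\Pi)\le4\Phi_C(\Pi). \tag{10}$$

For $0\le j\le s$ and $0\le p\le r$, put $t_{jp}=\mathrm{tr}(\Pi_jV_p)\ge0$. Define probability vectors $(\mu_{jp})_p$ by $\mu_{0p}=\mathbf 1[p=0]$ and, for $j\ge1$, by $\mu_{jp}=t_{jp}/\mathrm{tr}\,\Pi_j$. Let $y_j=\sum_p\mu_{jp}\lambda_p$. Then $y_0=0$, and $y_j(i)=\mathrm{tr}(\Pi_jD_i)/\mathrm{tr}\,\Pi_j$ for $j\ge1$. Together with (6), this gives

$$\mathcal RD_i=\sum_{j=0}^s\Pi_j\big(D_i-y_j(i)I\big)=\sum_{j=0}^s\sum_{p=0}^r\mu_{jp}\,\Pi_jL_pA_{p,i}. \tag{11}$$

**Step 4: the commuting term.** By the first expression in (11), the Gram matrix of the $\mathcal RD_i$ is

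$$\sum_{j,p}t_{jp}(\lambda_p-y_j)(\lambda_p-y_j)^\top=\sum_{j=0}^sc_j\sum_{p,p'}\mu_{jp}t_{jp'}(\lambda_{p'}-\lambda_p)(\lambda_{p'}-\lambda_p)^\top,$$

where $c_0=1$ and $c_j=1/2$ for $j\ge1$. For $j\ge1$, we used the expression of a covariance through pairwise differences.

This matrix is a nonnegative combination of the $b_{pp'}b_{pp'}^\top$, and its trace is $\Phi_D(\Pi)$. The first term of (7) therefore gives

$$|\Sigma_{DD}|\le Z\,\Phi_D(\Pi). \tag{12}$$

Taking the trace and using $c_j\ge1/2$ also gives

$$\sum_{j,p}\mu_{jp}\|L_p\Pi_j\|_F^2=\sum_{j,p,p'}\mu_{jp}t_{jp'}\|\lambda_{p'}-\lambda_p\|^2\le2\Phi_D(\Pi). \tag{13}$$

**Step 5: the cross term.** Since $\mathcal R$ is an orthogonal projection and $\mathcal RD_i$ is symmetric,

$$\langle\mathcal RD_i,\mathcal RE_{i'}\rangle=\langle\mathcal RD_i,E_{i'}\rangle=\sqrt{2\tau}\ \mathrm{tr}\big((\mathcal RD_i)Y_{i'}S\big).$$

The second expression in (11) then yields

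$$\Sigma_{DE}=\sqrt{2\tau}\sum_{j,p}\mu_{jp}\,\langle L_p\Pi_j,\ N_pS\Pi_j\rangle. \tag{14}$$

Put $\alpha_j=\|S\Pi_j\|_F^2$ and $\beta_{jp}=\mathrm{tr}\,\Pi_jS(N_p^\top N_p)^qS\Pi_j\ge0$. Since $\sum_{j=0}^s\Pi_j=I$, we have $\sum_{j=0}^s\alpha_j=1$, and the second term of (7) gives $\sum_{j,p}\beta_{jp}\le Z^{2q}$. By (5), Hölder's inequality and $\mu_{jp}\le1$,

$$\sum_{j,p}\mu_{jp}\|N_pS\Pi_j\|_F^2\le\Big(\sum_{j,p}\mu_{jp}\alpha_j\Big)^{1-1/q}\Big(\sum_{j,p}\mu_{jp}\beta_{jp}\Big)^{1/q}\le Z^2 .$$

Applying the Cauchy–Schwarz inequality to (14) and using (13), we obtain

$$|\Sigma_{DE}|\le2Z\sqrt{\tau\,\Phi_D(\Pi)}. \tag{15}$$

**Step 6: the residual term.** Let $Q_j=\Pi_j\otimes\Pi_j$ for $j\in[s]$. These are mutually orthogonal projectors with $\|Q_j\|_F=\mathrm{tr}\,\Pi_j$ and $\|S_*Q_j\|_F^2=\alpha_j^2$.

We have $\mathrm{tr}(\Pi_jE_i)=\sqrt{2\tau}\,\mathrm{tr}(\Pi_jY_iS)$, and a product of two traces is the trace of the tensor product. The definition of $\mathcal R$ therefore gives

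$$\Sigma_{EE}=\tau\sum_k\theta_k\,v_k^\top\Delta v_k-2\tau\sum_{j=1}^s\frac{\langle Q_j,\ N_*S_*Q_j\rangle}{\|Q_j\|_F}.$$

By Jensen's inequality and the third term of (7), the sum over $k$ has absolute value at most $Z$.

For the sum over $j$, put $\gamma_j=\mathrm{tr}\,Q_jS_*(N_*^\top N_*)^qS_*Q_j\ge0$. Since $\sum_jQ_j\preceq I$, the fourth term of (7) gives $r\sum_j\gamma_j\le Z^{2q}$. We apply the Cauchy–Schwarz inequality, then (5), and then Hölder's inequality with the three weights $1-\frac1q$, $\frac1{2q}$ and $\frac1{2q}$. This bounds the absolute value of the sum by

$$\sum_{j=1}^s\|N_*S_*Q_j\|_F\le\sum_{j=1}^s\alpha_j^{1-1/q}\gamma_j^{1/(2q)}\le\Big(\sum_{j=1}^s\alpha_j\Big)^{1-1/q}\Big(s\sum_{j=1}^s\gamma_j\Big)^{1/(2q)}\le Z .$$

Hence

$$|\Sigma_{EE}|\le3Z\tau. \tag{16}$$

Substituting (12), (15) and (16) into (9), and using (10), we find

$$|\Phi_X(\Pi)-\Phi_C(\Pi)|\le(4+8+3)\,Z\,\Phi_C(\Pi).$$

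The variable $Z$ does not depend on $\Pi$. Thus $\mathrm{err}(G)\le15Z$, and (8) proves (3).

**Step 7: sign matrices and the tail bound.** The difference $\Phi_X(\Pi)-\Phi_C(\Pi)$ is linear in $\Delta$, so $\mathrm{err}(G)$ is a seminorm of $\Delta$. Let $G'=m^{-1/2}\mathrm{sign}(G)$, which is a sign matrix. The signs and magnitudes of the Gaussian entries are independent, so

$$\mathbb E\big[G^\top G-I\ \big|\ G'\big]=\frac2\pi\,\big(G'^\top G'-I\big).$$

The diagonals of both sides vanish. Jensen's inequality now gives $\mathbb E\,\mathrm{err}(G')^{2q}\le(\pi/2)^{2q}\,\mathbb E\,\mathrm{err}(G)^{2q}$.

Finally, let $W=\chi_m^2/m-1$. The standard chi-square estimate gives $\mathbb Ee^{\omega W}\le e^{2\omega^2/m}$ for $|\omega|\le m/4$. If $m\ge8q$, we may take $\omega=\sqrt{qm/2}$. The inequality $x^{2q}\le(2q/(e\omega))^{2q}e^{\omega|x|}$ then yields

$$\kappa\le2\Big(\frac{8q}{em}\Big)^q .$$

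Choose $q=\lceil\log((r+1)(r+4)/\delta)\rceil\ge3$. Condition (4) implies $m\ge8q$. For either distribution of $G$, Markov's inequality gives

$$\Pr\big(\mathrm{err}(G)>\varepsilon\big)\le(r+1)(r+4)\Big(\frac{450\pi^2q}{e\,m\,\varepsilon^2}\Big)^q\le(r+1)(r+4)\,e^{-q}\le\delta,$$

because $450\pi^2<4500$. $\square$

### B.3 Proof of Theorem 4.2

We use the theorem of Larsen and Nelson [17] in the following form. There is an absolute constant $c>0$ such that, for $r\ge2$ and $r^{-0.4999}<\varepsilon<1$, some points $a_1,\dots,a_r\in\mathbb R^r$ have this property: every map of these points into $\mathbb R^m$ that preserves all squared distances within a factor $1\pm\varepsilon$ has $m\ge c\,\varepsilon^{-2}\log r$.

*Proof.* Let $C_i=\sum_{p=1}^ra_p(i)\,e_pe_p^\top$ for $i\in[r]$, and let $X=(X_1,\dots,X_m)$ satisfy Assumption 1.

At $U_0=[e_1,\dots,e_r]$ we have $\Phi_C(U_0)=0$, and hence $\Phi_X(U_0)=0$. It follows that $X_l=\sum_{p=1}^rz_p(l)\,e_pe_p^\top$ for some vectors $z_1,\dots,z_r\in\mathbb R^m$.

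Let $U_{pp'}$ be obtained from $U_0$ by replacing the columns $e_p$ and $e_{p'}$ with $(e_p\pm e_{p'})/\sqrt2$. Direct calculation gives

$$\Phi_C(U_{pp'})=\tfrac12\|a_p-a_{p'}\|^2,\qquad\Phi_X(U_{pp'})=\tfrac12\|z_p-z_{p'}\|^2 .$$

By Assumption 1, the map $a_p\mapsto z_p$ preserves all squared distances within a factor $1\pm\varepsilon$. Therefore $m\ge c\,\varepsilon^{-2}\log r$. $\square$
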